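# On the Worst-Case Accuracy of Penalized Quasi-Likelihood Estimation in Nested and Crossed Logistic Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized quasi-likelihood estimation is generally expected to be consistent once the numbers and sizes of clusters all diverge. We show that this can fail with two sets of random effects, and identify the quantity responsible. Consider a logistic mixed model with normal random effects and bounded, well-conditioned covariates. Let $n$ be the smallest number of clusters in any set, and $\kappa^2$ the sum of the squared leverages of the random effects design. Under a summability condition on the leverages, and using the true random effects covariance, the error in the fixed effects is $O_p\{n^{-1/2}(1+\kappa)\}$. If the rows of the random effects design occur in triples, consistency holds for all covariates and parameter values if and only if $\kappa^2=o(n)$. Among such designs, take balanced nested or fully crossed random intercepts whose largest and smallest cluster sizes, $M$ and $m$, are polynomially related. The worst-case rate is then exactly $n^{-1/2}+M^{1/2}/m$, and the estimate of a zero coefficient can diverge although a root-$n$ consistent estimator exists. In a weakly connected crossed design, inconsistency occurs however fast the clusters grow.

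**Keywords:** crossed random effects; incidental parameters; leverage; lower bound; multilevel models; penalized quasi-likelihood

## 1 Introduction

Penalized quasi-likelihood (PQL) estimation (Breslow and Clayton, 1993) fits a generalized linear mixed model by maximizing over the random effects instead of integrating them out. It is especially attractive when there are several nested or crossed sets of random effects, since the marginal likelihood is then hard to compute. It is biased when clusters are small (Breslow and Lin, 1995), so its theory requires clusters to grow. This article asks how accurate the resulting fixed effect estimates can be guaranteed to be.

For independent clusters, consistency was studied by Vonesh et al. (2002) and Hui et al. (2017); see also Jiang et al. (2001). Ning et al. (2024) obtained limiting distributions, assuming that every covariate is both a fixed and a random effect and that the variance function is bounded away from zero. Gao et al. (2026) treat maximum likelihood and its restricted version with one random intercept, without restricting the relative growth rates. For multilevel models, Ogden (2021) bounded the error in the Laplace approximation to the log-likelihood, in terms of the lowest-level cluster sizes only.

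The closest work is Hui (2021), who allows any fixed number of sets of random effects, each growing at its own rate. Theorem 1 of that article, which underlies its information criterion, states that PQL is consistent whenever all numbers and sizes of clusters diverge. It gives no rate. Throughout, we follow the numbering of the author's manuscript.

We determine how far the fixed effects part of that theorem can be taken for binary responses. Under a summability condition on the leverages, we prove an upper bound that covers nested and crossed designs and random slopes. We do not assume that the logistic weights are bounded below. With the true covariance, the bound is $1+\kappa$ times the best possible worst-case rate, $n^{-1/2}$. We then construct covariates that attain the bound. This construction applies when the rows of the random effects design occur in triples, no single leverage is too large relative to $\kappa$, and the random effects variance is a sufficiently small constant. It shows that the theorem of Hui (2021) needs a further condition. For balanced nested random intercepts with polynomially related cluster sizes, that condition is $M=o(m^2)$.

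The source of the bias is familiar. It is a sum of leverages multiplied by third cumulants, as in generalized linear models (Cordeiro and McCullagh, 1991) and in the incidental parameter problem (Neyman and Scott, 1948; Fernández-Val and Weidner, 2016). Weak connectivity is also known to harm estimation in linear two-way models (Jochmans and Weidner, 2019). Our contribution is a pair of matching bounds for the effect of this bias on PQL. All sets of random effects contribute bias, while the information about a coefficient may be limited by the set with the fewest clusters.

## 2 Logistic Mixed Models

We use the framework of Hui (2021) with Bernoulli responses. There are $N$ observations and $J$ sets of random effects. Set $j$ partitions the observations into $n_j$ clusters of size $m_j$. Its model matrix $Z_j$ has $p_{Rj}$ columns for each cluster, and these vanish outside that cluster. Let $Z=(Z_1\cdots Z_J)$, which has $p_R=\sum_jn_jp_{Rj}$ columns. Let $X$ be the $N\times p_F$ fixed effects matrix. Both matrices are nonrandom, with rows $z_i^\top$ and $x_i^\top$.

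The random effects are $b_0\sim\mathcal N(0,\Sigma_0)$, where $\Sigma_0$ is block diagonal with a block $\Sigma_{0j}$ for each cluster of set $j$. Put $a(t)=\log(1+e^t)$. Given $b_0$, the responses are independent, with
$$\mathrm{pr}(y_i=1\mid b_0)=a'(\eta_{0i}),\qquad \eta_0=X\beta_0+Zb_0 .$$
Write $n=\min_jn_j$, $M=\max_jm_j$ and $m=\min_jm_j$, so that $N=nM$.

Our results are expressed through
$$h_i=z_i^\top(I+Z^\top Z)^{-1}z_i,\qquad \kappa^2=\sum_{i=1}^Nh_i^2,\qquad \tau=\sum_{k=1}^{p_R}\frac{\lambda_k}{(1+\lambda_k)^2},$$
where the $\lambda_k$ are the eigenvalues of $Z^\top Z$. We call $h_i$ the leverage of observation $i$. We call $Z$ *triplicated* if the observations can be divided into triples on each of which $z_i$ is constant. This places no restriction on $X$.

**Example 1. Independent clusters.** Here $J=1$ and $M=m$. Random slopes are allowed.

**Example 2. Nested or fully crossed intercepts.** Each set consists of random intercepts. The sets are nested, or form a complete crossed layout with equal cell sizes. The design is triplicated if the size of the smallest cells is divisible by three.

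**Example 3. Weakly connected crossed intercepts.** There are $n$ row clusters and $n$ column clusters, all of size $m\ge6$, with $m$ divisible by three. Row $k$ shares $m-3$ observations with column $k$, and three with column $k+1$ modulo $n$. This design is connected and triplicated.

## 3 Penalized Quasi-Likelihood Estimation

### 3.1 Set-up

Let $\Sigma$ be a working covariance with the same repeated block structure as $\Sigma_0$, and put $D=\Sigma^{-1}$. The estimator $\{\hat\beta(D),\hat b(D)\}$ maximizes
$$\ell_Q(\beta,b)=\sum_{i=1}^N\{y_i(x_i^\top\beta+z_i^\top b)-a(x_i^\top\beta+z_i^\top b)\}-\tfrac12b^\top Db .$$
For fixed $L>1$, let $\mathcal D_L$ be the set of such $D$ with eigenvalues in $[L^{-1},L]$. We write $\|\cdot\|$ for the Euclidean and operator norms, and impose three conditions.

**(A1)** The quantities $J$, $p_F$, $p_{Rj}$, $\beta_0$ and $\Sigma_{0j}$ are fixed, while $n\to\infty$ and $m\to\infty$.

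**(A2)** The entries of $X$ and $Z$ are uniformly bounded. The eigenvalues of $N^{-1}X^\top X$ and of each $m_j^{-1}Z_j^\top Z_j$ are bounded away from zero.

**(A3)** For some fixed $q\ge1$, the sums $\sum_{i\in\mathcal C}h_i^q$ are bounded uniformly in $N$ and over all clusters $\mathcal C$ of all sets.

The first two conditions correspond to (C1)–(C3) of Hui (2021). Conditions (C4)–(C5) there also hold, because $a''$ and $a'''$ are bounded and $1/a''(\eta_{0i})$ is tight, uniformly in $i$. We do not read (C4) as a bound on the maximum over $i$, which would exclude every logistic model with nondegenerate normal random intercepts. Condition (A3) holds, for instance, if $\max_ih_i=O(M^{-\epsilon})$ for some $\epsilon>0$.

### 3.2 Rate of Convergence

**Theorem 1.** *Assume (A1)–(A3). Let $\mathcal D\subseteq\mathcal D_L$ be a nonempty, closed, nonrandom set, which may depend on $N$, and put $\gamma=\sup_{D\in\mathcal D}\|\Sigma_0D-I\|$. With probability tending to one, the estimator exists for all $D\in\mathcal D$, and*
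$$\sup_{D\in\mathcal D}\|\hat\beta(D)-\beta_0\|=O_p\{n^{-1/2}(1+\kappa+\gamma\tau^{1/2})\}.$$

If $\Sigma=\Sigma_0$ is positive definite, the rate is $n^{-1/2}(1+\kappa)$. Summing the inequality $h_i^2\le\|z_i\|^2\|(I+Z^\top Z)^{-1}z_i\|^2$ gives
$$\kappa^2\le C\tau\le Cp_R=o(N).\tag{1}$$
Hence the rate $n^{-1/2}(1+\tau^{1/2})$ holds for any data-dependent working covariance with eigenvalues in $[L^{-1},L]$.

The next elementary result provides a benchmark.

**Proposition 1.** *Assume (A1)–(A2), with $\Sigma_0$ known and positive definite. There is an estimator of $\beta_0$ with error $O_p(n^{-1/2})$. For every $Z$, there is an $X$ satisfying (A2) for which no estimator has error $o_p(n^{-1/2})$ locally uniformly in $\beta_0$.*

## 4 A Matching Lower Bound

We now show that the additional factor $\kappa$ cannot be removed.

**Theorem 2.** *Let $Z$ be triplicated and satisfy the parts of (A1)–(A3) that concern it. Suppose that $\kappa\to\infty$ and $n\max_ih_i^2=O(\kappa^2)$. For every $\alpha\in(0,1)$ there is $\sigma_\alpha>0$ with the following property. For each fixed $\sigma\in(0,\sigma_\alpha]$, there are $N\times3$ matrices $X$, containing an intercept and satisfying (A2), and a constant $c>0$, such that under $\Sigma_0=\sigma^2I$ and $\beta_0=(\log2,\log2,0)^\top$,*
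$$\liminf_{N\to\infty}\mathrm{pr}\big(\hat\beta_3\ge c\,\kappa n^{-1/2}\big)\ge1-\alpha .$$
*This holds for the working covariance $\Sigma_0$, and for every data-dependent working covariance $\hat\Sigma$ with $\|\hat\Sigma-\Sigma_0\|=o_p(\kappa\tau^{-1/2})$.*

The third covariate has the form $g+\varepsilon v$. The vector $g$ can be absorbed by the random effects at a penalty of order $n$. The vector $v$ varies within triples, in proportion to the leverages. Informally, the score has bias of order $\varepsilon\kappa^2$, while the information has order $n+\varepsilon^2\kappa^2$. Their ratio is largest when $\varepsilon\asymp n^{1/2}/\kappa$.

## 5 Consistency Thresholds

Call PQL *universally consistent* on $Z$ if $\hat\beta(\Sigma_0^{-1})\to\beta_0$ in probability for every $X$ satisfying (A2), every $\beta_0$ and every positive definite $\Sigma_0$.

**Corollary 1.** *Under (A1)–(A3), PQL is universally consistent if $\kappa^2=o(n)$. If $Z$ is triplicated, this condition is also necessary.*

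**Corollary 2.** *In Example 1 or 2, assume (A1)–(A2) and $\log M=O(\log m)$. Then*
$$\sup_{D\in\mathcal D_L}\|\hat\beta(D)-\beta_0\|=O_p\big(n^{-1/2}+M^{1/2}/m\big).$$
*If $Z$ is triplicated, this worst-case rate cannot be improved, even with $\Sigma=\Sigma_0$, and PQL is universally consistent if and only if $M=o(m^2)$.*

For independent clusters, the worst-case rate is therefore $n^{-1/2}+m^{-1/2}$. The usual order $m^{-1}$ of incidental parameter bias is not uniform over the covariates allowed by (A2).

For a nested illustration, take $k$ sites, $k^2$ plots per site and $3k$ observations per plot. The conditions of Hui (2021) hold, and every count diverges polynomially. Yet in the model of Theorem 2, a zero coefficient has an estimate exceeding $ck^{1/2}$, with limiting probability at least $1-\alpha$. The estimator in Proposition 1 has error $O_p(k^{-1/2})$ on the same data.

**Corollary 3.** *In Example 3, PQL is not universally consistent, whatever the rates at which $n$ and $m$ tend to infinity.*

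Thus clusters of equal size, growing arbitrarily quickly, do not suffice in general crossed designs.

The proofs show that $\tau\asymp\kappa^2$ in all three examples. In these designs, Theorem 2 therefore applies to every consistent covariance estimator. In our counterexamples, no covariance update can make both $\hat\Sigma$ and $\hat\beta$ consistent, including the iterative update of Hui et al. (2017).

These results concern estimation of fixed effects, and make no claim about the selection theorem of Hui (2021). We have not determined whether (A3) can be removed, or whether Theorem 2 holds for every value of $\sigma$.

## Supplementary Material: Proofs

### S1 Notation and preliminary bounds

Put $A=(X,Z)$, with rows $A_i^\top$, and $\theta=(\beta,b)$. Subscripts $\beta$ and $b$ denote the corresponding blocks. Define
$$w_i=a''(\eta_{0i}),\quad w_i'=a'''(\eta_{0i}),\quad W=\mathrm{diag}(w_i),\quad \xi=y-a'(\eta_0),$$
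$$\tilde D=\mathrm{diag}(0,D),\quad H=A^\top WA+\tilde D,\quad H_1=A^\top A+\mathrm{diag}(0,I),\quad |\phi|_H^2=\phi^\top H\phi .$$
Write $b_0=\Sigma_0^{1/2}\zeta$ with $\zeta$ standard normal. Let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable, and $\|\cdot\|_F$ the Frobenius norm.

In Sections S1 and S2, implicit constants, including those in $O_p$ bounds, depend only on the following: the fixed dimensions, $L$, the moment order, the constants in (A3), the eigenvalue bound for $X$, and upper bounds on $\|\beta_0\|$, $\|\Sigma_0\|$ and the entries of $A$. The eigenvalue bound for $Z_j$ is not used.

We use $|a'''|\le a''\le1/4$, which implies $e^{-|u|}\le a''(t+u)/a''(t)\le e^{|u|}$. Since $w_i^{-1}\le4e^{|\eta_{0i}|}$, each moment of $w_i^{-1}$ is bounded uniformly in $i$. The absolute row sums of $Z$ are $O(1)$ and its absolute column sums are $O(M)$, so $\|Z\|^2\lesssim M$.

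Let $\tilde h_i=A_i^\top H_1^{-1}A_i$. These are diagonal entries of the projection onto the column space of $\left(\begin{smallmatrix}X&Z\\0&I\end{smallmatrix}\right)$. Deleting the first $p_F$ columns gives the $h_i$. Hence
$$h_i\le\tilde h_i\le1,\qquad \sum_i(\tilde h_i-h_i)\le p_F.\tag{2}$$

**Lemma 1.** *For nonrandom $c$ and $p\ge1$, we have $\|\sup_{\mathcal D_L}c^\top H^{-1}c\|_p\lesssim c^\top H_1^{-1}c$. In particular, the variables*
$$Q_i=\sup_{\mathcal D_L}A_i^\top H^{-1}A_i,\qquad T=\sup_{\mathcal D_L}\mathrm{tr}\,(H^{-1})_{\beta\beta}$$
*satisfy $\|Q_i\|_p\lesssim\tilde h_i$ and $\|T\|_p\lesssim n^{-1}$.*

*Proof.* Let $\phi=H_1^{-1}c$. Then $c^\top\theta=(A\phi)^\top A\theta+\phi_b^\top\theta_b$ for every $\theta$. The Cauchy–Schwarz inequality gives
$$c^\top H^{-1}c=\sup_{\theta\ne0}\frac{(c^\top\theta)^2}{|\theta|_H^2}\le\sum_i\frac{(A_i^\top\phi)^2}{w_i}+L\|\phi_b\|^2 .$$
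Minkowski's inequality proves the first claim. Next, $N\|\beta\|^2\lesssim\|X\beta\|^2\lesssim\|A\theta\|^2+M\|b\|^2$. Thus $\|(H_1^{-1})_{\beta\beta}\|\lesssim n^{-1}$, which gives the bound on $T$. ∎

Because $H$ depends on $b_0$, the usual linear approximation to the estimator is not centred. We centre it by Gaussian integration by parts. Define
$$r_i=w_i'\,z_i^\top\Sigma_0D(H^{-1}A_i)_b,\qquad \theta^*=\theta_0+H^{-1}(A^\top\xi-\tilde D\theta_0-A^\top r).$$

For a smooth vector field $F(\zeta)$, put $\mathcal S(F)=F^\top\zeta-\mathrm{div}\,F$. We use the following consequence of Meyer's inequalities (Nualart, 2006, Section 1.5). For $p>1$, with $C_p$ independent of the dimension,
$$\|\mathcal S(F)\|_p\le C_p\big\{\big\|\,\|F\|\,\big\|_p+\big\|\,\|\nabla F\|_F\big\|_p\big\}.\tag{3}$$
We also use the inequality of Rosenthal (1970): for independent centred $Y_i$ and $p\ge2$,
$$E\Big|\sum_iY_i\Big|^p\le C_p\Big\{\Big(\sum_iEY_i^2\Big)^{p/2}+\sum_iE|Y_i|^p\Big\}.$$

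**Lemma 2.** *For nonrandom $c$, consider the function $D\mapsto c^\top(\theta^*-\theta_0)$ on $\mathcal D_L$. For every $p$, its supremum norm and its Hölder seminorm of exponent $1/2$ both have $L^p$ norm $\lesssim(c^\top H_1^{-1}c)^{1/2}$.*

*Proof.* Let $\phi=H^{-1}c$. Its Jacobian in $\zeta$ is
$$\nabla\phi=-H^{-1}\sum_iw_i'(A_i^\top\phi)A_iz_i^\top\Sigma_0^{1/2}.$$
Since $\|H^{-1/2}A^\top W^{1/2}\|\le1$ and $|w_i'|\le w_i$,
$$\|H^{1/2}\nabla\phi\|_F\le|\phi|_H\max_i\|\Sigma_0^{1/2}z_i\|.\tag{4}$$
The field $\Sigma_0^{1/2}D\phi_b$ has divergence $-\phi^\top A^\top r$. Therefore
$$c^\top(\theta^*-\theta_0)=\phi^\top A^\top\xi-\mathcal S(\Sigma_0^{1/2}D\phi_b).\tag{5}$$

For the first term, $\max_i|A_i^\top\phi|\lesssim(1+T)^{1/2}|\phi|_H$, and $E(|\xi_i|^p\mid\zeta)\le w_i$ for $p\ge2$. Rosenthal's inequality, applied given $\zeta$, yields $\|\phi^\top A^\top\xi\|_p\lesssim\|\,|\phi|_H\|_{2p}$. The second term obeys the same bound, by (3), (4) and the inequality $\|\theta_b\|^2\le L|\theta|_H^2$. By Lemma 1, (5) has $L^p$ norm $\lesssim(c^\top H_1^{-1}c)^{1/2}$ for each $D$.

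Now differentiate in $D$, in a direction $\dot D$ with $\|\dot D\|\le1$. Then $\dot\phi=-H^{-1}\mathrm{diag}(0,\dot D)\phi$, so $|\dot\phi|_H\le L|\phi|_H$. Its Jacobian is the expression for $\nabla\phi$ with $\dot\phi$ in place of $\phi$, minus $H^{-1}\mathrm{diag}(0,\dot D)\nabla\phi$. Hence $\|H^{1/2}\nabla\dot\phi\|_F\lesssim|\phi|_H$. The first derivatives of (5) in $D$ thus satisfy the same moment bound.

The set $\mathcal D_L$ is a convex body of fixed dimension. When $p$ exceeds twice that dimension, Morrey's inequality bounds the $C^{1/2}$ norm of a function on it by a multiple of its $W^{1,p}$ norm. Taking $p$th moments proves the lemma. ∎

**Lemma 3.** *We can write $r_i=w_i'(A_i^\top H^{-1}A_i+\rho_i)$, where*
$$E\sup_{\mathcal D}\sum_iw_i\rho_i^2\lesssim1+\gamma^2\tau .$$
*Moreover, $|r_i|\lesssim w_iQ_i^{1/2}$.*

*Proof.* The last claim follows from $\|(H^{-1}A_i)_b\|^2\le LQ_i$. For the first, take
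$$\rho_i=z_i^\top(\Sigma_0D-I)(H^{-1}A_i)_b-x_i^\top(H^{-1}A_i)_\beta .$$
Put $B=D^{1/2}(H^{-1})_{bb}D^{1/2}$. Since $A^\top WA=H-\tilde D$,
$$\sum_iw_i\|(H^{-1}A_i)_\beta\|^2\le T,\qquad \sum_iw_i\|D^{1/2}(H^{-1}A_i)_b\|^2=\mathrm{tr}(B-B^2).$$
Let $B_0=(I+D^{-1/2}Z^\top WZD^{-1/2})^{-1}$. Block inversion gives $0\le B_0\le B\le I$ and $\mathrm{rank}(B-B_0)\le p_F$. With $f(\lambda)=\lambda/(1+\lambda)^2$, it follows that
$$\mathrm{tr}(B-B^2)\le p_F+\mathrm{tr}\,f(D^{-1/2}Z^\top WZD^{-1/2})\le p_F+L\,\mathrm{tr}\,f(Z^\top WZ).$$
The last step holds because corresponding eigenvalues differ by a factor of at most $L$, and $|d\log f/d\log\lambda|\le1$.

Let $P$ project onto the eigenvectors of $Z^\top Z$ with eigenvalue at least one. As $f(\lambda)\le\min\{\lambda,(1+\lambda)^{-1}\}$ and $W\le I$,
$$\mathrm{tr}\,f(Z^\top WZ)\le\mathrm{tr}\{P(I+Z^\top WZ)^{-1}\}+\mathrm{tr}\{(I-P)Z^\top Z\}.$$
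By Lemma 1 with $X$ omitted, the expectation of the right side is
$$\lesssim\sum_{\lambda_k\ge1}(1+\lambda_k)^{-1}+\sum_{\lambda_k<1}\lambda_k\le4\tau .$$
Since $\gamma$ is bounded, the result follows. ∎

### S2 Proof of Theorem 1

Put $K=1+\kappa+\gamma\tau^{1/2}$. By (1), $K^2=o(N)$. Define
$$\eta^*=A\theta^*,\qquad e=\eta^*-\eta_0,\qquad U_i=\sup_{\mathcal D_L}|e_i|,\qquad s_i=r_i-\{a'(\eta_i^*)-a'(\eta_{0i})-w_ie_i\}.$$
Lemma 2 gives $\|U_i\|_p\lesssim\tilde h_i^{1/2}$ and $\sup_{\mathcal D_L}\|\theta^*_\beta-\beta_0\|=O_p(n^{-1/2})$.

The definition of $\theta^*$ implies $\nabla\ell_Q(\theta^*)=A^\top s$. Thus, for any $\Delta$ and $\delta=A\Delta$,
$$\nabla\ell_Q(\theta^*+\Delta)=A^\top s-A^\top\{a'(\eta^*+\delta)-a'(\eta^*)\}-\tilde D\Delta.\tag{6}$$

**Step 1: exceptional observations.** Fix a small constant $c_1>0$. Let $\mathcal G$ be the set of $i$ with $U_i\le c_1$, $Q_i\le c_1$ and $w_i\ge h_i^{1/2}$. If $c_1$ is small enough, then on $\mathcal G$,
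$$a''(\eta_i^*)\ge w_i/2,\qquad |s_i|\le w_i/8,\qquad |s_i|\lesssim w_i(U_i^2+Q_i+|\rho_i|).$$
Lemmas 1–3 and (2) show that $V=\sup_{\mathcal D}\sum_{\mathcal G}s_i^2/w_i$ satisfies $EV\lesssim K^2$.

Put $S_i=(1+U_i+Q_i^{1/2})1_{\{i\notin\mathcal G\}}$. Outside $\mathcal G$ we have $|s_i|\lesssim S_i$. Markov's and Hölder's inequalities give $\|S_i\|_2\lesssim\tilde h_i^{\,p}$ for every fixed $p$. Take $p=\max(q,2)$, and put $\Upsilon^2=\sum_{\mathcal C}(\sum_{i\in\mathcal C}S_i)^2$, where $\mathcal C$ ranges over all clusters. By (A3) and (2),
$$E\Upsilon^2\lesssim\sum_{\mathcal C}\Big(\sum_{i\in\mathcal C}\tilde h_i^{\,p}\Big)^2\lesssim\sum_i\tilde h_i^{\,p}\lesssim K^2 .$$
The Cauchy–Schwarz inequality over clusters gives $\sum_iS_i\le n^{1/2}\Upsilon$ and
$$\sum_iS_i|\delta_i|\lesssim\Upsilon(n^{1/2}\|\Delta_\beta\|+\|\Delta_b\|).\tag{7}$$
In particular, only $o_p(N)$ observations lie outside $\mathcal G$.

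**Step 2: a bound from the score.** Let $D\in\mathcal D$, and consider any $\Delta$ such that
$$\Delta^\top\nabla\ell_Q(\theta^*+\Delta)\ge0.\tag{8}$$
Put
$$\psi(u)=\frac{u^2}{1+|u|},\qquad t=\|\Delta_\beta\|,\qquad \mathcal E=\sum_{\mathcal G}w_i\psi(\delta_i)+\|\Delta_b\|^2 .$$
For every $i$,
$$\delta_i\{a'(\eta_i^*+\delta_i)-a'(\eta_i^*)\}\ge a''(\eta_i^*)|\delta_i|(1-e^{-|\delta_i|})\ge a''(\eta_i^*)\psi(\delta_i).$$
On $\mathcal G$, treating $|\delta_i|\le1$ and $|\delta_i|>1$ separately gives $|s_i\delta_i|\le w_i\psi(\delta_i)/4+2s_i^2/w_i$. Hence (6)–(8) imply $\mathcal E\lesssim V+\Upsilon(n^{1/2}t+\mathcal E^{1/2})$, and so
$$\mathcal E\lesssim V+\Upsilon^2+\Upsilon n^{1/2}t.\tag{9}$$

**Step 3: a lower bound on $\mathcal E$.** By (A2), there is $c_2>0$ such that, for every $\Delta$, at least $3c_2N$ observations have $|x_i^\top\Delta_\beta|\ge2c_2t$. Fix a small $w_*>0$. With probability $1-O(w_*)-o(1)$, at most $c_2N$ observations lie outside $\mathcal G$ or have $w_i<w_*$. We work on this event.

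If more than $c_2N$ observations have $|z_i^\top\Delta_b|>c_2t$, then $M\|\Delta_b\|^2\gtrsim Nt^2$. Otherwise, at least $c_2N$ observations in $\mathcal G$ have both $w_i\ge w_*$ and $|\delta_i|\ge c_2t$. In either case,
$$\mathcal E\gtrsim w_*\min(nt^2,Nt).$$
For $t\ge M$, the right side of (9) is $o_p(N)t$, so this case is excluded with probability tending to one. For $t<M$, we obtain $w_*nt^2\lesssim V+\Upsilon^2+\Upsilon n^{1/2}t$. Thus, uniformly over $D\in\mathcal D$ and all $\Delta$ satisfying (8),
$$n^{1/2}\|\Delta_\beta\|=O_p(K),\qquad \mathcal E=O_p(K^2),\qquad \sum_iS_i|\delta_i|=O_p(K^2).\tag{10}$$

The set defined by (8) is therefore bounded, with probability tending to one. The strictly concave function $\ell_Q$ then decreases along every ray from $\theta^*$ outside some ball, so it has a unique maximizer $\hat\theta$. The vector $\Delta=\hat\theta-\theta^*$ satisfies (8), and the theorem follows. ∎

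### S3 Proof of Theorem 2

**Lemma 4.** *Under the conditions on $Z$ in (A1)–(A2), there is a vector $g_0$ in the column space of $Z$, orthogonal to $1_N$, such that $g_0$ and $g=M^{-1}ZZ^\top g_0$ have bounded entries and $g_0^\top g\asymp N$.*

*Proof.* Choose a set with $n$ clusters, and one column $z^{(k)}$ of $Z$ for each of them. These columns have disjoint supports, and $\|z^{(k)}\|^2\asymp M$. Pair the clusters, discarding one if $n$ is odd. In each pair choose coefficients $t_k,t_l$, of maximum modulus one, such that $t_kz^{(k)}+t_lz^{(l)}$ is orthogonal to $1_N$. Put $g_0=\sum_kt_kz^{(k)}$. Then
$$g_0^\top g=M^{-1}\|Z^\top g_0\|^2\ge M^{-1}\sum_kt_k^2\|z^{(k)}\|^4\gtrsim N.$$
The bounds on the row and column sums of $Z$ show that $g$ has bounded entries. This also gives $g_0^\top g\lesssim N$. ∎

**Rescaling.** Construct $g_0$ and $g$ from the original $Z$. Then replace $Z$ by $\sigma Z$, where $\sigma\le1$, so that $\Sigma_0=I$. From now on, $z_i$, $h_i$, $\kappa$ and $\tau$ refer to the rescaled matrix. The last three change by factors between $\sigma^2$ and $\sigma^{-2}$, so it suffices to prove the theorem in this form. The leverages do not increase, and
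$$\|z_i\|\lesssim\sigma,\qquad h_i\lesssim\sigma^2.\tag{11}$$

By the hypothesis on $\hat\Sigma$ and (1), there is a nonrandom $\gamma\to0$ with $\gamma\tau^{1/2}=o(\kappa)$ such that the working precision lies in $\mathcal D=\{D:\|D-I\|\le\gamma\}$ with probability tending to one. Take $L=2$, and note that $K\sim\kappa$. All bounds below are uniform over $\mathcal D$.

Write $R=O^*(u_N)$ if, for each $\alpha>0$, there is a constant $C$, not depending on $\sigma$ or on the sequence $\gamma$, such that $\limsup_N\mathrm{pr}(|R|>Cu_N)\le\alpha$. A term that is $o_p(\kappa^2)$ for each fixed $\sigma$ is $O^*(\sigma\kappa^2)$.

**The covariates.** On each triple, set
$$d=(-1,0,1),\qquad \chi=(1,-2,1),\qquad \bar\eta=(0,\log2,\log4).$$
Let $\bar w_i=a''(\bar\eta_i)$ and $\bar w_i'=a'''(\bar\eta_i)$. On a triple, $\bar w_i$ takes the values $1/4,\,2/9,\,4/25$, and $\bar w_i'/\bar w_i$ takes the values $0,\,-1/3,\,-3/5$. Define
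$$v_i=h_i\chi_i/\bar w_i,\qquad \varepsilon=\varepsilon_0n^{1/2}/\kappa,\qquad X=(1_N,\ d,\ g+\varepsilon v).$$
Since $n\max_ih_i^2=O(\kappa^2)$, we can choose the constant $\varepsilon_0>0$, depending on $\sigma$, so that $\max_i|\varepsilon v_i|\le1$.

The vector $g_0$ is constant on triples, and hence orthogonal to $d$ as well as to $1_N$. Also $g_0^\top g\asymp N$ and $\|\varepsilon v\|^2=O(n)=o(N)$. Thus $X$ satisfies (A2) for large $N$, with constants independent of $\sigma$. Consequently, (10) holds with $O^*$ in place of $O_p$ and $\kappa$ in place of $K$. Note that $\eta_0=\bar\eta+Z\zeta$.

**Step 1: the bias of the score.** We prove that
$$v^\top s\ge\kappa^2/90+O^*(\sigma\kappa^2).\tag{12}$$

Put $\bar W=\mathrm{diag}(\bar w_i)$ and
$$\bar H=A^\top\bar WA+\mathrm{diag}(0,I),\qquad \Pi=A\bar H^{-1}A^\top,\qquad \bar e=A\bar H^{-1}\{A^\top\xi-(0,\zeta)\}.$$
For $\phi=H^{-1}A_i$ and $\bar\phi=\bar H^{-1}A_i$, the identity $H(\phi-\bar\phi)=(\bar H-H)\bar\phi$ gives
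$$|\phi-\bar\phi|_H\le\|W^{-1/2}(W-\bar W)A\bar\phi\|+2\gamma\|\bar\phi_b\|.$$
We have $|w_l-\bar w_l|\le|z_l^\top\zeta|$ and $(4/25)H_1\le\bar H\le H_1$. By (11), the right side therefore has $L^p$ norm $\lesssim(\sigma+\gamma)\tilde h_i^{1/2}$.

It follows that
$$\Big\|\sup_{\mathcal D}|A_i^\top H^{-1}A_i-\Pi_{ii}|\Big\|_2\lesssim(\sigma+\gamma)\tilde h_i,\qquad \Big\|\sup_{\mathcal D}|e_i-\bar e_i|\Big\|_2\lesssim(\sigma+\gamma^{1/2})\tilde h_i^{1/2}.$$
The first bound uses $|A_i^\top(\phi-\bar\phi)|\le Q_i^{1/2}|\phi-\bar\phi|_H$. For the second, at $D=I$ equation (5) gives
$$e_i-\bar e_i=(\phi-\bar\phi)^\top A^\top\xi-\mathcal S(\phi_b-\bar\phi_b).$$
Here $\nabla\bar\phi=0$, so (3), (4) and (11) give the bound at $D=I$. The Hölder bound in Lemma 2 extends it to $\mathcal D$.

Taylor's theorem gives $s_i=w_i'(\rho_i+A_i^\top H^{-1}A_i-e_i^2/2)+O(|e_i|^3)$. Since $|w_i'-\bar w_i'|\lesssim|z_i^\top\zeta|$,
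$$E\sup_{\mathcal D}\big|s_i-w_i'\rho_i-\bar w_i'(\Pi_{ii}-\bar e_i^2/2)\big|\lesssim(\sigma+\gamma^{1/2})\tilde h_i+\tilde h_i^{3/2}.$$
Multiply by $|v_i|\le9h_i$ and sum, using (2) and (11). Lemma 3 and the Cauchy–Schwarz inequality give $\sum_iv_iw_i'\rho_i=o_p(\kappa^2)$. With $\Lambda=\mathrm{diag}(v_i\bar w_i')$, we obtain
$$v^\top s=\mathrm{tr}(\Lambda\Pi)-\tfrac12\bar e^\top\Lambda\bar e+O^*(\sigma\kappa^2).\tag{13}$$

Write $\bar e=\Gamma\omega$, where $\omega=(\bar W^{-1/2}\xi,-\zeta)$ and $\Gamma$ is nonrandom with $\Gamma\Gamma^\top=\Pi$. Since $\|\Pi\|\le25/4$, the matrix $\Omega=\Gamma^\top\Lambda\Gamma$ satisfies
$$\mathrm{tr}\,\Omega=\mathrm{tr}(\Lambda\Pi),\qquad \|\Omega\|_F\lesssim\kappa,\qquad \sum_k|\Omega_{kk}|\le\sum_i|\Lambda_{ii}|\Pi_{ii}\lesssim1+\kappa^2 .$$
Split $\omega^\top\Omega\omega$ according to the two blocks of $\omega$.

- The term quadratic in $\zeta$ has mean equal to the trace of its block, and variance $O(\kappa^2)$.
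- The cross term has second moment $O(\kappa^2)$, as is seen by conditioning on $\zeta$.
- Given $\zeta$, the term quadratic in $\xi$ has variance $O(\kappa^2)$, because the $\xi_i$ are independent, centred and bounded. Its conditional mean differs from the trace of its block by $\sum_i\Omega_{ii}(w_i/\bar w_i-1)=O^*(\sigma\kappa^2)$.

Hence (13) becomes $v^\top s=\tfrac12\mathrm{tr}(\Lambda\Pi)+O^*(\sigma\kappa^2)$.

Let $\bar h_i=z_i^\top(I+Z^\top\bar WZ)^{-1}z_i$. This is constant on triples and is at least $h_i$. As in (2), $\sum_i|\Pi_{ii}-\bar h_i|=O(1)$. On each triple, $\sum\chi_i\bar w_i'/\bar w_i=2/3-3/5=1/15$. Therefore
$$\mathrm{tr}(\Lambda\Pi)=\frac1{45}\sum_ih_i\bar h_i+O(1)\ge\frac{\kappa^2}{45}-O(1),$$
which proves (12).

**Step 2: linearization.** Let $\Delta=\hat\theta-\theta^*$ and $\delta=A\Delta$. We prove that
$$v^\top\{a'(\eta^*+\delta)-a'(\eta^*)\}=\varepsilon(v^\top\bar Wv)\Delta_3+O^*(\sigma\kappa^2).\tag{14}$$

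The vector $\bar Wv=(h_i\chi_i)$ is orthogonal to $d$ and to every vector that is constant on triples. Thus $v^\top\bar W\delta=\varepsilon(v^\top\bar Wv)\Delta_3$. Furthermore,
$$\begin{aligned}|a'(\eta_i^*+\delta_i)-a'(\eta_i^*)-\bar w_i\delta_i|&\le|\delta_i|\min(1,|z_i^\top\zeta|+U_i+|\delta_i|)\\&\lesssim\psi(\delta_i)+\psi(\delta_i)^{1/2}(|z_i^\top\zeta|+U_i).\end{aligned}$$
Multiply by $|v_i|$ and sum. Outside $\mathcal G$, the first bound gives a total $\lesssim\sigma^2\sum_iS_i|\delta_i|=O^*(\sigma^2\kappa^2)$.

On $\mathcal G$, we have $h_i\le h_i^{1/2}w_i\lesssim\sigma w_i$. The total there is at most a constant multiple of
$$\sigma\mathcal E+\mathcal E^{1/2}\Big\{\sum_ih_i^2w_i^{-1}(|z_i^\top\zeta|+U_i)^2\Big\}^{1/2}.$$
The sum in braces has expectation $\lesssim\sum_ih_i^2(\sigma^2+\tilde h_i)\lesssim\sigma^2\kappa^2+1$. Together with (10), this proves (14).

**Step 3: solving for the third coefficient.** In this step, ordinary $O$ and $o$ symbols may depend on $\sigma$. Put $u=g_0/(\sigma^2M)$ and $\nu=Z^\top u$. Then $Z\nu=g$ and $\|\nu\|^2=u^\top g\asymp n$. Since $|\varepsilon u^\top v|=O(nM^{-1/2})$,
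$$u^\top X=\big(0,\ 0,\ \|\nu\|^2+o(n)\big).$$

We claim that $u^\top\delta=o_p(n^{1/2}\kappa)$. By (10), $\|\delta\|=O_p(M^{1/2}\kappa)$. Using $\kappa=o(N^{1/2})$ and the moment bounds on $w_i^{-1}$,
$$\sum_{\mathcal G}|\delta_i|\le\mathcal E^{1/2}\Big\{\sum_i\frac{1+|\delta_i|}{w_i}\Big\}^{1/2}=O_p(\kappa N^{1/2}M^{1/4})=o_p(Mn^{1/2}\kappa).$$
Also, $\sum_{i\notin\mathcal G}|\delta_i|=O_p(\kappa^2)=o_p(Mn^{1/2}\kappa)$. As $\max_i|u_i|=O(M^{-1})$, the claim follows.

Since $\|D-I\|\to0$ and $\|\Delta_b\|=O_p(\kappa)$, we now have
$$\nu^\top D\Delta_b=u^\top(\delta-X\Delta_\beta)+o_p(n^{1/2}\kappa)=-\{\|\nu\|^2+o(n)\}\Delta_3+o_p(n^{1/2}\kappa).$$

The gradient (6) vanishes at $\hat\theta$. Take its inner product with the vector $(0,0,1,-\nu)$, whose image under $A$ is $\varepsilon v$. This gives
$$\varepsilon v^\top\{a'(\eta^*+\delta)-a'(\eta^*)\}-\nu^\top D\Delta_b=\varepsilon v^\top s.$$
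Substituting (12) and (14),
$$\{\varepsilon^2v^\top\bar Wv+\|\nu\|^2+o(n)\}\,\Delta_3\ge\varepsilon_0n^{1/2}\kappa\,\{1/90+O^*(\sigma)\}.$$
The coefficient on the left is nonrandom, positive for large $N$, and of order $n$.

Choose $\sigma_\alpha$ so that, for $\sigma\le\sigma_\alpha$, the $O^*(\sigma)$ term has modulus at most $1/180$ with limiting probability at least $1-\alpha$. On that event, $\Delta_3\ge2c\kappa n^{-1/2}$ for some $c>0$. Finally, $\hat\beta_3=\Delta_3+\theta_3^*$, and $\theta_3^*=O_p(n^{-1/2})=o_p(\kappa n^{-1/2})$. ∎

### S4 Remaining proofs

*Proof of Proposition 1.* Maximize the concave function
$$\sum_i\{y_ix_i^\top\beta-Ea(x_i^\top\beta+z_i^\top b_0)\}.$$
Its gradient at $\beta_0$ has mean zero. Two responses are independent unless they share a cluster, so the gradient has variance $O(NM)$. On the unit ball about $\beta_0$, the Hessian is at most $-cNI$ for some $c>0$. The maximizer therefore has error $O_p\{(M/N)^{1/2}\}=O_p(n^{-1/2})$.

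For the lower bound, take $X=(1_N,g)$, with $g$ from Lemma 4. Adding $t$ to the second coefficient has the same effect on $y$ as shifting $b_0$ by $tM^{-1}Z^\top g_0$. This shift has squared length $O(nt^2)$, so the two laws of $y$ have Kullback–Leibler divergence $O(nt^2)$. When $t$ is a small multiple of $n^{-1/2}$, Pinsker's inequality bounds their total variation distance by $1/2$. No estimator can then have error $o_p(n^{-1/2})$ under both. ∎

*Proof of Corollary 1.* Sufficiency is Theorem 1 with $\gamma=0$. If $\kappa^2\ne o(n)$, then $\kappa^2\gtrsim n$ along a subsequence. Since $h_i\le1$, Theorem 2 applies on that subsequence and gives inconsistency. For the other values of $N$, take $X=(1_N,d,g)$. ∎

*Proof of Corollary 2.* The nonzero eigenvalues of $Z^\top Z$ are $\gtrsim m$. In Example 1 this is (A2). In Example 2 it holds because $ZZ^\top=\sum_jm_jP_j$, where the cluster-averaging projections $P_j$ commute.

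Each $z_i$ lies in the range of $Z^\top Z$, so $h_i\lesssim m^{-1}$. Together with $\log M=O(\log m)$, this gives (A3). We also have
$$\sum_ih_i\gtrsim\mathrm{rank}(Z)\ge N/m,\qquad \tau\lesssim p_R/m\lesssim N/m^2 .$$
By the Cauchy–Schwarz inequality and (1), $\kappa^2\asymp\tau\asymp N/m^2$. Hence $\kappa n^{-1/2}\asymp M^{1/2}/m$ and $n\max_ih_i^2=O(\kappa^2)$.

Theorem 1 gives the upper bound. Sharpness follows from Theorem 2 on subsequences where $\kappa\to\infty$, and from Proposition 1 on those where $\kappa$ is bounded. Corollary 1 gives the threshold. ∎

*Proof of Corollary 3.* We use the formula
$$h_i=\sup_{b\ne0}\frac{(z_i^\top b)^2}{\|b\|^2+\|Zb\|^2}.$$
It shows that the leverages in any cell sum to at most one. Each cluster consists of two cells, so (A3) holds with $q=1$.

Take $b$ equal to $1$ on row $k$, $-1$ on column $k$, and zero elsewhere. Then $\|b\|^2=2$ and $\|Zb\|^2=6$. Thus $h_i\ge1/8$ for all $3n$ observations in the off-diagonal cells. Hence $\kappa^2\ge3n/64$, while $\tau\le n/2$. It follows from (1) that $\kappa^2\asymp\tau\asymp n$, and Corollary 1 applies. ∎
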